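# Understanding When a Perfect Teacher Misleads in Data Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teacher-based filtering keeps the image–text pairs that a trained model scores highly. Many mismatched pairs survive such a filter, and for Gaussian latents Pareek, Oh and Du found that these survivors help the student. We ask whether they can instead teach it something false, even when the teacher is exactly right. For $r$-dimensional latents with Poincaré constant $L$, at a fixed noise level and standardized threshold, we locate a transition at $L\approx\sqrt r$. $(i)$ There are isotropic sub-Gaussian latents with $L=O(\sqrt r)$ for which unfiltered training is consistent, yet the filtered student learns a concept with the wrong sign. $(ii)$ If $L\le c\sqrt r/\log r$, no concept is reversed, whatever the clean fraction. In particular, all log-concave latents are safe in high dimension. Part $(ii)$ follows from a general law: the dependence that thresholding creates between two independent modalities is bilinear in the teacher's embeddings, up to $O(L\log r/r)$, uniformly over all features of unit variance.

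## 1 Introduction

Vision-language models such as CLIP [R+21] are trained on web data in which many captions are unrelated to their images. A successful remedy is to score each pair with a teacher model and to train a student on the high-scoring pairs [G+23, F+24].

Pareek, Oh and Du [POD25] analyzed this procedure in a linear model where a fraction $\eta$ of the pairs is correctly matched. Their most surprising finding is a regime in which the error does not deteriorate as $\eta$ decreases. It is driven by the mismatched pairs that pass the filter by chance: their cross-covariance is a positive multiple of the true one.

That calculation uses the symmetry of the Gaussian distribution. Unfiltered contrastive learning needs no such symmetry, because mismatched pairs average to zero whatever their distribution. Filtering conditions on an event involving both modalities, so it creates dependence where there was none. We therefore ask: *can a perfect teacher, merely by discarding data, make the student learn a false association, and what property of the data prevents this?*

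**Contributions.** Theorem 1 shows that it can. For an isotropic sub-Gaussian latent distribution and a constant clean fraction, the student's strongest feature is a concept whose sign is reversed between the modalities. Theorem 2, our main result, describes the dependence created by a filter, for arbitrary features of the data. Theorem 3 deduces that reversal is impossible when the Poincaré constant is below $c\sqrt r/\log r$. By Theorem 1, this is sharp up to the logarithm.

Two consequences follow. A nonlinear student trained on the surviving mismatched pairs learns a linear copy of the teacher (Corollary 1). For oracle filtering with any log-concave latent distribution, the $\eta$-independent squared error scales as $r^2$, improving on the $r^3$ of [POD25], and we find its leading constant (Corollary 2).

## 2 Related work

We use the linear framework of Nakada et al. [N+23], who treat unfiltered training with sub-Gaussian latents. Wang et al. [W+24] study data selection in a related linear model. The closest work is [POD25], from which we take the model, the algorithm and the error metrics.

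Selection is a classical source of spurious association [Ber46]. Its effect on Gaussian covariances goes back to Pearson [Pea03]. Hall and Li [HL93] showed that regression on most one-dimensional projections of high-dimensional data is nearly linear. Here the direction of projection is supplied by the other modality, and is not uniformly distributed.

Jiang, Lee and Vempala [JLV19] related the central limit theorem for the inner product of two independent log-concave vectors to the Kannan–Lovász–Simonovits (KLS) conjecture. Liu [Liu26] recently deduced their conjectured $r^{-1/2}$ rate and treated general bilinear forms. Those results describe the score alone. We need its joint behavior with features of both modalities, where the signal is itself of order $r^{-1/2}$. Indeed, the mismatched scores in Theorem 1(b) are Gaussian up to $O(r^{-1/2})$, and reversal still occurs.

Theorem 2 can also be read as a linearization of a threshold kernel. El Karoui [EK10] linearizes smooth kernels of $\langle x,y\rangle/r$. At our scale $\langle x,y\rangle/\sqrt r$, the analyses of [CS13, FM19] use rotational symmetry or independent coordinates. We assume neither. In the log-concave case we use the solutions of the slicing problem [KL24] and of the KLS conjecture [BKL26, BK26].

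## 3 Setup

### 3.1 Bimodal data model

We observe $n$ i.i.d. pairs
$$x=\mathbf Uz+\xi\in\mathbb R^d,\qquad \tilde x=\tilde{\mathbf U}\tilde z+\tilde\xi\in\mathbb R^{\tilde d},$$
where $\mathbf U,\tilde{\mathbf U}$ have $r\ge2$ orthonormal columns. A distribution is *isotropic* if it has mean zero and identity covariance.

**Assumption 1 (Corruption model).** Let $\mu$ be an isotropic distribution on $\mathbb R^r$. With probability $\eta$ the pair is clean, and $z=\tilde z\sim\mu$. Otherwise it is mismatched, and $z,\tilde z\sim\mu$ are independent.

**Assumption 2 (Noise model).** The noises $\xi\sim\mathcal N(0,\gamma^{-1}\mathbf I)$ and $\tilde\xi\sim\mathcal N(0,\tilde\gamma^{-1}\mathbf I)$ are independent of each other and of the latents, with $\gamma,\tilde\gamma\in[1,\infty]$.

The choice $\mu=\mathcal N(0,\mathbf I_r)$ gives the model of [POD25]. The *Poincaré constant* $C_P(\mu)$ is the least $L$ such that $\operatorname{Var}_\mu\psi\le L\,\mathbb E_\mu|\nabla\psi|^2$ for all square-integrable $C^1$ functions $\psi$.

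**Notation.** We write $\varphi,\Phi,\bar\Phi$ for the standard normal density, distribution function and upper tail. For matrices, $\|\cdot\|$ is the operator norm. The constants $c,C>0$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the parameters declared fixed in a statement. They never depend on $r,d,\tilde d,n,\eta$ or $L$.

### 3.2 Contrastive learning formulation

The linear contrastive loss with regularization $\rho$ is minimized by encoders satisfying $\mathbf G^\top\tilde{\mathbf G}=\rho^{-1}\mathrm{SVD}_r(\mathbf S_n)$ [N+23, POD25]. Here $\mathbf S_n$ is the centered sample cross-covariance of the training pairs, and $\mathrm{SVD}_r$ is the best rank-$r$ approximation.

Put $v=1+\gamma^{-1}$, $\tilde v=1+\tilde\gamma^{-1}$ and $\sigma=\sqrt{v\tilde v}\in[1,2]$. The standardized embeddings and score of the perfect teacher are
$$X=\frac{\mathbf U^\top x}{\sqrt v},\qquad Y=\frac{\tilde{\mathbf U}^\top\tilde x}{\sqrt{\tilde v}},\qquad S=\frac{X^\top Y}{\sqrt r}.$$
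*Oracle filtering* keeps the pairs with $S>\tau$. Define
$$\mathbf K(\tau)=\operatorname{Cov}(X,Y\mid S>\tau)\in\mathbb R^{r\times r}.$$
The noise outside the signal subspaces is independent of $(X,Y)$. Hence, as $n\to\infty$, the student satisfies
$$\rho\,\mathbf G^\top\tilde{\mathbf G}\ \longrightarrow\ \sigma\,\mathbf U\mathbf K(\tau)\tilde{\mathbf U}^\top\quad\text{in probability}.\tag{1}$$

For $\eta>0$, the same limit holds for Train-Filter-Train [POD25, Algorithm 1] with threshold $\theta=\tau\sigma\sqrt r\,\eta/\rho$. Indeed, its teacher matrix, multiplied by $\rho/\eta$, converges to $\mathbf U\tilde{\mathbf U}^\top$. Given the teacher, the filtered sample moments concentrate by Chebyshev's inequality. Their expectations are continuous in the teacher at this limit, by dominated convergence. This uses finite fourth moments and $\mathbb P(S=\tau)=0$, which hold in all our results.

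**Definition 1.** The filter *reverses* a concept $u\in\mathbb R^r$ if $u^\top\mathbf K(\tau)u<0$.

In that case the limiting student, shown the image $\mathbf Uu$, prefers the opposite caption $-\tilde{\mathbf U}u$ to the correct caption $\tilde{\mathbf U}u$.

Let $\mathbf V,\tilde{\mathbf V}$ contain the top $r$ left and right singular vectors of $\mathbf G^\top\tilde{\mathbf G}$. The subspace and alignment errors of [POD25] are
$$\mathrm{ERR}=\max\{\|\sin\Theta(\mathbf V,\mathbf U)\|_F,\|\sin\Theta(\tilde{\mathbf V},\tilde{\mathbf U})\|_F\},\qquad \mathrm{ERR}_{\rm ccd}=\|\mathbf U\tilde{\mathbf U}^\top-\mathbf V\tilde{\mathbf V}^\top\|_F.$$
Only the second detects a change of sign.

## 4 Failure: a perfect teacher can reverse a concept

Without filtering, $\mathbf K(-\infty)=(\eta/\sigma)\mathbf I$. Both errors then tend to zero for every $\mu$ and every $\eta>0$. We compare this baseline with filtering on two distributions.

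* For $0<\beta\le1/2$, let $\mu_\beta$ be the law of $\big(w_1,\sqrt{1+\beta w_1}\,w_2,\dots,\sqrt{1+\beta w_1}\,w_r\big)$, where the $w_j$ are i.i.d. uniform on $[-\sqrt3,\sqrt3]$.
* Let $\mu_{\rm skew}$ be the law of $\zeta\cdot(1,w_2,\dots,w_r)$, where $\zeta$ is an independent random sign. Here the $w_j$ are i.i.d. from a fixed compactly supported density with mean $0$, variance $1$ and third moment at least $10$. A slightly smoothed and standardized Bernoulli$(1/200)$ variable qualifies.

Both laws are isotropic. Both are $O(1)$-sub-Gaussian, by Hoeffding's lemma conditionally on the first coordinate.

**Theorem 1.**

**(a)** *Fix $0<\tau_0\le\tau_1$. Let $\mu=\mu_\beta$ with $Cr^{-1/4}\le\beta\le1/2$. Then $C_P(\mu)\lesssim\beta^2r$. For all $\eta\le c\beta^2$ and $\tau\in[\tau_0,\tau_1]$, the matrix $\mathbf K(\tau)$ is diagonal, with*
$$\mathbf K_{11}\le-c\beta^2,\qquad |\mathbf K_{jj}|\le\tfrac12|\mathbf K_{11}|\quad(j\ge2).$$
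*Consequently $\mathrm{ERR}_{\rm ccd}\ge2-o_{\mathbb P}(1)$ as $n\to\infty$.*

**(b)** *Fix $\gamma,\tilde\gamma$ and let $\mu=\mu_{\rm skew}$. If $r\ge C$ and $\eta\le c/\sqrt r$, then $\mathbf K_{11}(0)\le-c/\sqrt r$.*

The proof is in Appendix B. Part (a) is an instance of Berkson's paradox. The first concept controls the length of the latent vector, and a mismatched pair clears a positive threshold more easily when either member is long. Among the survivors, a short image is therefore evidence of a long caption.

Taking $\beta=1/2$ gives reversal at a clean fraction independent of $r$. Taking $\beta\asymp r^{-1/4}$ gives reversal with $C_P(\mu)\lesssim\sqrt r$.

Part (b) concerns the threshold zero, which produces the $\eta$-independent rate in [POD25]. At this threshold, replacing the inner product by cosine similarity leaves the filter unchanged.

## 5 Main result: what the surviving pairs teach

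We first consider mismatched pairs alone, with a general bilinear teacher. Call a real function $f(X)$ a *feature* if $\mathbb Ef=0$ and $\mathbb Ef^2\le1$. Its linear part is $a_f=\mathbb E[f(X)X]$. For isotropic $X$, Bessel's inequality gives $|a_f|\le1$. Features $g(Y)$ and their linear parts $a_g$ are defined in the same way.

**Theorem 2.** *Fix $\kappa\ge1$ and $\alpha>0$. Let $X,Y$ be independent isotropic vectors in $\mathbb R^r$ with Poincaré constants at most $L$. Assume that either*

* *(LC) both are log-concave, or*
* *(GN) each is the sum of an $\mathcal N(0,\alpha\mathbf I)$ vector and an independent vector.*

*Let $S=X^\top\mathbf AY$, where $\|\mathbf A\|_F=1$ and $\mathbf A$ has condition number at most $\kappa$. Suppose that $\delta:=L\log r/\sqrt r\le c$. Then, for all $\tau\in\mathbb R$ and all features $f,g$,*
$$\Big|\mathbb E\big[f(X)g(Y)\mathbf 1_{S>\tau}\big]-\varphi(\tau)\,a_f^\top\mathbf Aa_g\Big|\lesssim\frac{L\log r}{r}.\tag{2}$$
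*Moreover,*
$$\big(\mathbb E[f\mathbf 1_{S>\tau}]\big)^2+\big(\mathbb E[g\mathbf 1_{S>\tau}]\big)^2\lesssim\frac{L\log r}r,\qquad|\mathbb P(S>\tau)-\bar\Phi(\tau)|\lesssim\delta.\tag{3}$$

The singular values of $\mathbf A$ have order $r^{-1/2}$, so (2) has relative error $O(\delta)$ in operator norm. Under (LC), the KLS theorem gives $L\lesssim1$. The error is then $O(\log r/r)$, which is optimal up to the logarithm even for Gaussians (Remark C.1).

Adding back the clean pairs answers our question.

**Theorem 3.** *Fix $\tau_1,\Gamma<\infty$. Under Assumptions 1 and 2, suppose that $\mu$ is log-concave or that $\gamma,\tilde\gamma\le\Gamma$. Suppose also that $\delta:=C_P(\mu)\log r/\sqrt r\le c$. Then, for all $\eta\in[0,1]$ and $|\tau|\le\tau_1$,*
$$\|\mathbf K(\tau)-k_*\mathbf I\|\lesssim\delta\,k_*,\qquad k_*=\frac{\eta/\sigma+(1-\eta)\varphi(\tau)/\sqrt r}{\eta+(1-\eta)\bar\Phi(\tau)}.$$
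*In particular, no concept is reversed. The hypotheses hold for every isotropic log-concave $\mu$ once $r\ge C$.*

We make two observations. First, Theorems 1 and 3 place the smallest Poincaré constant that permits reversal between $c\sqrt r/\log r$ and $C\sqrt r$. This is a worst-case statement: a large constant does not force reversal. Second, light tails are not what matters. Log-concave laws with exponential tails are safe, while the laws in Theorem 1 have bounded coordinates.

Because Theorem 2 covers all features, it also applies to nonlinear students. For general encoders $\mathbf f,\mathbf g$, the unregularized population loss on the filtered data is $-\operatorname{Tr}\operatorname{Cov}(\mathbf f,\mathbf g\mid S>\tau)$.

**Corollary 1.** *Fix $\tau$. Let $x,\tilde x$ be independent random elements of arbitrary spaces, with teacher embeddings $X=X(x)$ and $Y=Y(\tilde x)$ satisfying Theorem 2. Consider all $\mathbb R^r$-valued encoders $\mathbf f(x),\mathbf g(\tilde x)$ that are isotropic before filtering. If $(\mathbf f,\mathbf g)$ has loss within $1$ of the infimum, then there is a matrix $\mathbf B$ with*
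$$\mathbb E|\mathbf f(x)-\mathbf BX|^2\lesssim\delta\,\mathbb E|\mathbf f(x)|^2,$$
*and likewise for $\mathbf g$.*

Training on the surviving mismatched pairs thus amounts to distilling the teacher. Finally, we return to the linear model and its error rate.

**Corollary 2.** *Fix $\tau_1$. Let $\mu$ be log-concave, $r\ge C$ and $|\tau|\le\tau_1$, and use oracle filtering. Put $D=d+\tilde d+1$.*

**(a)** *If $n\ge CD/(\eta+r^{-1/2})^2$, then with probability at least $1-2e^{-c\sqrt D}$,*
$$\mathrm{ERR}\lesssim\frac1{\eta+r^{-1/2}}\sqrt{\frac{rD}n}\le\sqrt{\frac{r^2D}n}.$$

**(b)** *As $n\to\infty$, $n\|\sin\Theta(\mathbf V,\mathbf U)\|_F^2$ converges in distribution to a variable with mean*
$$\frac{r(d-r)}{1+\gamma}\cdot\frac{\eta+(1-\eta)\bar\Phi(\tau)}{\big(\eta/\sigma+(1-\eta)\varphi(\tau)/\sqrt r\big)^2}\cdot\Big(1+O\Big(\frac{\log r}{\sqrt r}\Big)\Big).$$

The Gaussian oracle analysis in [POD25, Section 6.2] gives $\sqrt{r^3D/n}$ for the $\eta$-independent rate. Part (b) shows that $r^2$ is the true order at bounded thresholds.

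When $r\to\infty$ and $\eta\sqrt r\to0$, the dependence on $\tau$ in (b) is through $\bar\Phi(\tau)/\varphi(\tau)^2$. This is minimized where $\varphi(\tau)=2\tau\bar\Phi(\tau)$, that is, at $\tau\approx0.612$. The best bounded threshold therefore keeps about 27% of the data, for every log-concave $\mu$. The same optimization gives Kelley's rule in psychometrics [Kel39]. In particular, the best retained fraction need not be close to the clean fraction.

## 6 Analysis of the filter

We prove Theorem 2 by expanding the threshold in the functions $e^{itS}$. This section treats low and high frequencies, and Appendix C combines them. Write $\chi(t)=\mathbb Ee^{itS}$, and let $\mathbf A=\sum_j\lambda_jp_jq_j^\top$ be a singular value decomposition. Then $1/(\kappa\sqrt r)\le\lambda_j\le\kappa/\sqrt r$.

### 6.1 Low frequencies

We integrate by parts once in each modality, using the duality behind the Stein kernels of [CFP19]. The remainder contains the quantity being estimated, multiplied by a factor of order $|t|L/\sqrt r$. This is where the scale $\sqrt r$ enters.

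**Lemma 1.** *Let $s=|t|\,\|\mathbf A\|$. Every feature $f$ of $X$, and likewise of $Y$, satisfies*
$$|\mathbb E[fe^{itS}]|\le s\sqrt L.\tag{4}$$
*If $sL\le1/2$, then for all features $f,g$,*
$$|\mathbb E[fge^{itS}]-it\chi(t)\,a_f^\top\mathbf Aa_g|\le8s^2L,\tag{5}$$
$$|\chi(t)-e^{-t^2/2}|\le8|t|\sqrt r\,\|\mathbf A\|^2L.\tag{6}$$

*Proof.* Let $h(x)=\mathbb Ee^{itx^\top\mathbf AY}$, so that $\nabla h(x)=it\mathbf A\,\mathbb E[Ye^{itx^\top\mathbf AY}]$. The coordinates of $Y$ are orthonormal, so Bessel's inequality gives $|\nabla h|\le s$. Hence $\mathbb E|h(X)-\mathbb Eh(X)|^2\le s^2L$. Since $\mathbb E[fe^{itS}]=\mathbb E[f\cdot(h-\mathbb Eh)]$, we obtain (4).

For (5), consider $C^1$ functions $\psi$ with $\psi(X)$ and $\nabla\psi(X)$ square-integrable. By the Poincaré inequality, the functional $\nabla\psi\mapsto\mathbb E[f\psi]$ is well defined and has norm at most $\sqrt L$. The Riesz theorem gives a real vector field $F(X)$ with
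$$\mathbb E[f\psi]=\mathbb E\langle F,\nabla\psi\rangle,\qquad\mathbb E|F|^2\le L.$$
Taking $\psi$ linear shows that $\mathbb EF=a_f$. Let $G(Y)$ be the corresponding field for $g$. Applying the identity first in $x$ and then in $y$ gives
$$\mathbb E[fge^{itS}]=it\,\mathbb E[F^\top\mathbf AG\,e^{itS}]-t^2\,\mathbb E[(F^\top\mathbf AY)(X^\top\mathbf AG)e^{itS}].\tag{7}$$
By independence and isotropy, $\mathbb E(F^\top\mathbf AY)^2=\mathbb E|\mathbf A^\top F|^2\le\|\mathbf A\|^2L$. The same bound holds for $X^\top\mathbf AG$. The last term of (7) therefore has modulus at most $s^2L$.

Let $\epsilon<\infty$ be the supremum of the left side of (5) over all features. Then $|\mathbb E[fge^{itS}]|\le s+\epsilon$ for every pair of features. Write $F=a_f+F_0$ and $G=a_g+G_0$, and expand the first term of (7).

* The two constants give the main term $it\chi(t)a_f^\top\mathbf Aa_g$.
* The functions $F_0^\top\mathbf Aa_g$ and $a_f^\top\mathbf AG_0$ are centered, with $L^2$ norm at most $\|\mathbf A\|\sqrt L$. By (4), each contributes at most $s^2L$.
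* The remaining term contributes at most
$$|t|(s+\epsilon)\sum_j\|(\mathbf A^\top F_0)_j\|_{L^2}\|(G_0)_j\|_{L^2}\le sL(s+\epsilon).$$

Thus $\epsilon\le4s^2L+sL\epsilon$, which proves (5).

Finally, apply (5) to $f=p_j^\top X$ and $g=q_j^\top Y$, and sum with weights $i\lambda_j$. Since $\sum\lambda_j^2=1$ and $\sum\lambda_j\le\sqrt r$,
$$|\chi'(t)+t\chi(t)|\le8t^2\sqrt r\,\|\mathbf A\|^2L.$$
Integrating $(e^{t^2/2}\chi)'$ and using $\int_0^{|t|}u^2e^{u^2/2}du\le|t|e^{t^2/2}$ gives (6). ∎

### 6.2 High frequencies

A hard threshold has a slowly decaying Fourier transform, so we also need a bound for large $t$. In the log-concave case, Plancherel's theorem gives one only for $|t|\gtrsim\sqrt r$. We transfer it to smaller frequencies by summing independent copies of $Y$. The first step is the usual symmetrization for quadratic forms [Göt79].

**Lemma 2.** *Let $\Psi(t)$ be the supremum of $|\mathbb E[f(X)g(Y)e^{itS}]|$ over all $f,g$ of $L^2$ norm at most one, not necessarily centered. Under (LC) or (GN), there is a constant $c_0\in(0,1]$ such that*
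$$\Psi(t)\le(1+c_0t^2/r)^{-r/8}\qquad\text{for all }t\in\mathbb R.$$

*Proof.* Let $X',Y'$ be independent copies, and put $u(x)=|\mathbb Ee^{itx^\top\mathbf AY}|^2\ge0$. Two applications of Cauchy–Schwarz give
$$\Psi(t)^4\le\mathbb Ee^{it(X-X')^\top\mathbf A(Y-Y')}=\mathbb Eu(X-X').\tag{8}$$

*Case (GN).* We have $u(x)\le e^{-\omega|x|^2}$ with $\omega=\alpha t^2/(\kappa^2r)$. The vector $X-X'$ is an independent shift of $Z\sim\mathcal N(0,2\alpha\mathbf I)$. For every $y$, a Gaussian integral gives $\mathbb Ee^{-\omega|y+Z|^2}\le(1+4\alpha\omega)^{-r/2}$. The claim follows from (8).

*Case (LC).* By the slicing theorem (Lemma 4), the densities $p,q$ of $X,Y$ are at most $C_0^r$. Cauchy–Schwarz and Plancherel's theorem give
$$|\mathbb E[fge^{itS}]|\le\frac{(2\pi)^{r/2}\|fp\|_{L^2(dx)}\|gq\|_{L^2(dy)}}{|\det(t\mathbf A)|^{1/2}}\le\Big(\frac{t_0}{|t|}\Big)^{r/2},\qquad t_0=2\pi C_0^2\kappa\sqrt r.\tag{9}$$
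This holds for every pair of independent isotropic log-concave vectors.

Put $t_1=et_0$. For $0<|t|\le t_1$, let $m=\lceil t_1^2/t^2\rceil\le2t_1^2/t^2$. With independent copies $Y_k,Y_k'$ of $Y$, define
$$\bar X=\frac{X-X'}{\sqrt2},\qquad\bar Y=\frac1{\sqrt{2m}}\sum_{k=1}^m(Y_k-Y_k').$$
These vectors are independent, isotropic and log-concave. By (8), Jensen's inequality, and (9) applied to $\bar X,\bar Y$ with $f=g=1$,
$$\Psi(t)^{4m}\le\mathbb E\big[u(X-X')^m\big]=\mathbb Ee^{2i\sqrt m\,t\,\bar X^\top\mathbf A\bar Y}\le\Big(\frac{t_0}{2\sqrt m|t|}\Big)^{r/2}\le e^{-r/2}.$$
Hence
$$\Psi(t)\le e^{-rt^2/(16t_1^2)}\le\big(1+t^2/(2t_1^2)\big)^{-r/8}.$$
For $|t|\ge t_1$, (9) gives $\Psi(t)\le(e^4t^4/t_1^4)^{-r/8}$, which is also at most the last expression. Since $t_1^2\asymp r$, the lemma follows. ∎

## 7 Conclusion and Broader Impacts

The mismatched pairs that pass a filter carry a copy of the teacher, of size $r^{-1/2}$, together with a selection artifact that can have size $L/r$. The copy dominates for all log-concave latents in high dimension. The artifact can dominate for simple sub-Gaussian ones. A filtered dataset can therefore contain a systematic association that is absent from both the raw data and the teacher, and auditing those two separately will not reveal it.

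Our results require large $r$, and Theorem 2 requires a well-conditioned teacher. The conclusions about students concern bounded standardized thresholds, so they exclude filters that discard nearly all mismatched pairs. Corollary 2 treats the oracle only; for a trained teacher we establish the limit (1), without a rate. We do not know whether the logarithmic gap between Theorems 1 and 3 can be closed.

## Appendix A: Lemmas

We use the following known results.

**Lemma 3 (Poincaré inequalities; see [BGL14]).** *The uniform law on $[-\sqrt3,\sqrt3]^r$ has Poincaré constant $12/\pi^2$. Poincaré constants are subadditive under independent sums. If $X$ is isotropic with Poincaré constant at most $L$, then $L\ge1$, all moments of $X$ are finite, $\operatorname{Var}|X|^2\le4Lr$, and $\mathbb E\langle u,X\rangle^4\le5L$ for unit vectors $u$.*

**Lemma 4 (Log-concave vectors).** *Log-concavity is preserved by independent sums. If $X$ is isotropic and log-concave in $\mathbb R^r$, the following hold with universal constants.*

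1. *$C_P(X)\le C$* [BKL26, Theorem 1.1].
2. *The density of $X$ is at most $C_0^r$* [KL24, Fra97].
3. *Unit marginals of $X$ have $\psi_1$ norm at most $C$ (Borell's lemma), and $\mathbb P(|X|>Cu\sqrt r)\le e^{-u\sqrt r}$ for $u\ge1$* [Pao06].

The earlier bound $C_P(X)\lesssim\log r$ [Kla23] can replace item 1 throughout, at the cost of one more logarithm in the approximation errors.

**Lemma 5 (Berry–Esseen and Edgeworth; [Fel71, XVI.4–5]).** *Let $F_k$ be the distribution function of the standardized sum of $k$ i.i.d. copies of a centered variable $Z$ with variance $\varsigma^2$ and finite third absolute moment. Then $\sup|F_k-\Phi|\le3\,\mathbb E|Z|^3/(\varsigma^3\sqrt k)$. If $Z$ is non-lattice, then uniformly in $y$,*
$$F_k(y)=\Phi(y)+\frac{\mathbb EZ^3}{6\varsigma^3\sqrt k}(1-y^2)\varphi(y)+o(k^{-1/2}).$$

**Lemma 6 ([ALPT10, Theorem 1]).** *Let $W_1,\dots,W_n\in\mathbb R^D$ be independent, with $n\ge D$, and let $M\ge1$. Suppose that their unit marginals have $\psi_1$ norm at most $M$, and that $\mathbb P(\max_i|W_i|>M(nD)^{1/4})\le e^{-\sqrt D}$. Then, with probability at least $1-2e^{-c\sqrt D}$,*
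$$\Big\|\frac1n\sum_i\big(W_iW_i^\top-\mathbb EW_iW_i^\top\big)\Big\|\le CM^2\sqrt{D/n}.$$

## Appendix B: A proof of Theorem 1

Here and in Appendix D, the subscripts $0$ and $1$ on $\mathbb E$ and $\mathbb P$ denote mismatched and clean pairs.

**Part (a), Step 1: The Poincaré constant.** On the cube, $1+\beta w_1\in[1/8,2]$. The Jacobian of $w\mapsto z$ therefore has norm $O(1+\beta\sqrt r)$. Lemma 3 and the chain rule give $C_P(\mu_\beta)\lesssim1+\beta^2r\lesssim\beta^2r$.

**Step 2: Reduction to two variables.** For a mismatched pair, let $w,\tilde w$ be the first latent coordinates, and condition on $(w,\tilde w,X_1,Y_1)$. The products $X_jY_j$, $j\ge2$, are then i.i.d. and centered. They have bounded third absolute moments and variance
$$Q^2=(1+\beta w/v)(1+\beta\tilde w/\tilde v)\in[1/64,4].$$
By Lemma 5, the conditional probability that $S>\tau$ is
$$\bar\Phi\Big(\frac{\tau\sqrt r-X_1Y_1}{Q\sqrt{r-1}}\Big)+O(r^{-1/2})=H(w,\tilde w)+O\Big(\frac{1+|X_1Y_1|}{\sqrt r}\Big),$$
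where $H=\bar\Phi(\tau/Q)\in[c,1]$.

Multiply by each of $1,X_1,Y_1,X_1Y_1$ and take expectations. The noises in $X_1,Y_1$ are centered and independent of each other and of $(w,\tilde w)$, so they drop out of the main term. Including the clean pairs changes each expectation by $O(\eta)$. Hence $\mathbb P(S>\tau)\gtrsim1$ and
$$\mathbf K_{11}=\sigma^{-1}\operatorname{Cov}_H(w,\tilde w)+O(r^{-1/2}+\eta),\tag{10}$$
where $\operatorname{Cov}_H$ is the covariance under the density proportional to $H$ on $[-\sqrt3,\sqrt3]^2$.

**Step 3: The covariance is negative.** Let $\Lambda=\varphi/\bar\Phi$, which is positive and increasing. Put $\ell(q)=\log\bar\Phi(\tau e^{-q})$ and $y=\tau e^{-q}$. Then
$$\ell''(q)=-y\big(\Lambda(y)+y\Lambda'(y)\big)\le-y\Lambda(y).$$
Since $\log H=\ell(\log Q)$ and $\tau/Q\ge\tau_0/2$,
$$\partial_w\partial_{\tilde w}\log H=\ell''(\log Q)\frac{\beta^2}{4\sigma^2Q^2}\le-c\beta^2.\tag{11}$$
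Let $w,\tilde w,w',\tilde w'$ be independent uniform variables, and put $\Delta=(w-w')(\tilde w-\tilde w')$. Symmetrization gives
$$\operatorname{Cov}_H(w,\tilde w)=\frac{\mathbb E\big[\Delta\,\{H(w,\tilde w)H(w',\tilde w')-H(w,\tilde w')H(w',\tilde w)\}\big]}{4(\mathbb EH)^2}.$$
The logarithms of the two products differ by $\Delta$ times an average of the derivative in (11). Both products lie in $[c^2,1]$. By the mean value theorem, the integrand is at most $-c'\beta^2\Delta^2$. As $\mathbb E\Delta^2=4$, we obtain $\operatorname{Cov}_H(w,\tilde w)\le-c'\beta^2$.

**Step 4: The other entries.** For $j\ge2$, negating both $X_j$ and $Y_j$ preserves the joint law and the score. Thus $\mathbf K$ is diagonal, and $X_j,Y_j$ remain centered after filtering.

These coordinates are exchangeable. Also, $\mathbb E_0(\sum_{j\ge2}X_jY_j)^2=r-1$ and $\mathbb E_1|X_jY_j|\le1$. Therefore
$$|\mathbf K_{jj}|\le\frac{\mathbb E|\sum_{k\ge2}X_kY_k|}{(r-1)\,\mathbb P(S>\tau)}\lesssim r^{-1/2}+\eta.$$
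The hypotheses make $r^{-1/2}+\eta$ an arbitrarily small multiple of $\beta^2$. With (10) and Step 3, this proves both inequalities.

By (1), the student's top singular pair $(\hat u,\hat v)$ converges, up to a common sign, to $(\mathbf Ue_1,-\tilde{\mathbf U}e_1)$. Hence $\hat u^\top(\mathbf U\tilde{\mathbf U}^\top-\mathbf V\tilde{\mathbf V}^\top)\hat v\to-2$, which proves the claim about $\mathrm{ERR}_{\rm ccd}$.

**Part (b).** Negating both $X$ and $Y$ preserves the law and the score, so the filtered means vanish. For a mismatched pair, absorb the signs $\zeta,\tilde\zeta$ into the Gaussian noise. This gives
$$\sigma X_1Y_1=\zeta\tilde\zeta R,\qquad\sigma\sum_{j\ge2}X_jY_j=\zeta\tilde\zeta W,$$
with $\zeta\tilde\zeta$, $R$ and $W$ independent.

Here $R=(1+\varepsilon)(1+\tilde\varepsilon)$, where $\varepsilon,\tilde\varepsilon$ are the first noise coordinates. Thus $\mathbb ER=1$ and $\mathbb ER^2=\sigma^2$. The variable $W$ is a sum of $k=r-1$ i.i.d. centered variables with a density, variance $\sigma^2$ and third moment $m_3=(\mathbb Ew_2^3)^2\ge100$.

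Let $F_W$ be the distribution function of $W$. Averaging over the sign gives
$$\sigma\,\mathbb E_0[X_1Y_1\mathbf 1_{S>0}]=\tfrac12\mathbb E[R\operatorname{sign}(R+W)]=\mathbb E\big[R\big(\tfrac12-F_W(-R)\big)\big].$$
By Lemma 5, $\sqrt k\,(\frac12-F_W(-R))$ is $O(1+|R|)$ and converges to $\varphi(0)\big(R/\sigma-m_3/(6\sigma^3)\big)$. Dominated convergence yields
$$\sqrt k\,\mathbb E_0[X_1Y_1\mathbf 1_{S>0}]\longrightarrow\varphi(0)\Big(1-\frac{m_3}{6\sigma^4}\Big)<0,$$
because $6\sigma^4\le96$. The clean pairs add at most $\eta$ to $\mathbb E[X_1Y_1\mathbf 1_{S>0}]$. Dividing by $\mathbb P(S>0)\le1$ completes the proof. ∎

## Appendix C: A proof of Theorem 2

**Step 1: Inversion.** If a finite signed measure $\nu$ has an integrable Fourier transform, Fourier inversion on $(\tau,R]$, followed by $R\to\infty$, gives
$$|\nu((\tau,\infty))|\le\frac1\pi\int_{\mathbb R}\frac{|\hat\nu(t)|}{|t|}\,dt.\tag{12}$$
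We apply this to
$$\nu_0(B)=\mathbb P(S\in B)-\int_B\varphi,\qquad\nu_1(B)=\mathbb E[f\mathbf 1_{S\in B}],$$
$$\nu_2(B)=\mathbb E[fg\mathbf 1_{S\in B}]-a_f^\top\mathbf Aa_g\int_Bu\varphi(u)\,du.$$
The function $u\varphi(u)$ has Fourier transform $ite^{-t^2/2}$, and its integral over $(\tau,\infty)$ is $\varphi(\tau)$.

Put $T^2=32c_0^{-1}\log r$. Since $L\ge1$, the condition $\delta\le c$ forces $r$ to be large. It also ensures that $T\|\mathbf A\|L\le1/2$.

**Step 2: High frequencies.** Each $|\hat\nu_j(t)|$ is at most $\Psi(t)+(1+|t|)e^{-t^2/2}$. For $|t|\ge T$, Lemma 2 gives
$$\Psi(t)\le(1+c_0T^2/r)^{-r/16}(1+c_0t^2/r)^{-r/16}\le\frac1r\cdot\frac1{1+c_0t^2/16}.$$
We used $\log(1+y)\ge y/2$ on $[0,1]$ and Bernoulli's inequality. The transforms are therefore integrable, and $|t|\ge T$ contributes $O(1/r)$ to (12).

**Step 3: Low frequencies.** For $|t|\le T$, Lemma 1 gives
$$|\hat\nu_0(t)|\lesssim\frac{|t|L}{\sqrt r},\qquad|\hat\nu_1(t)|\lesssim|t|\sqrt{\frac Lr},\qquad|\hat\nu_2(t)|\le8s^2L+s|\hat\nu_0(t)|\lesssim\frac{t^2L}r.$$
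The contributions to (12) are $O(TL/\sqrt r)$, $O(T\sqrt{L/r})$ and $O(T^2L/r)$, respectively. The bound for $g$ follows by symmetry. This proves (2) and (3). ∎

**Remark C.1.** Let $X,Y$ be Gaussian, $\mathbf A=\mathbf I/\sqrt r$, $f=X_1X_2$ and $g=Y_1Y_2$. Then $a_f=a_g=0$ and $\hat\nu_2(t)=-(t^2/r)(1+t^2/r)^{-(r+4)/2}$. Inversion and dominated convergence give $r\,\mathbb E[fg\mathbf 1_{S>\tau}]\to\tau\varphi(\tau)$. The error in (2) therefore cannot be $o(1/r)$.

## Appendix D: A proof of Theorem 3

Put $L=C_P(\mu)$. By Lemma 3, $C_P(X)\le(L+\gamma^{-1})/v\le L$, and likewise for $Y$.

**Step 1: Mismatched pairs.** Theorem 2 applies with $\mathbf A=\mathbf I/\sqrt r$, under (LC) or under (GN) with $\alpha=1/(1+\Gamma)$. Taking linear features gives, in operator norm,
$$\mathbb E_0[XY^\top\mathbf 1_{S>\tau}]=\frac{\varphi(\tau)\mathbf I+O(\delta)}{\sqrt r},\qquad|\mathbb E_0[X\mathbf 1_{S>\tau}]|^2+|\mathbb E_0[Y\mathbf 1_{S>\tau}]|^2\lesssim\frac\delta{\sqrt r}.$$

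**Step 2: Clean pairs.** With $\varepsilon=\mathbf U^\top\xi$ and $\tilde\varepsilon=\tilde{\mathbf U}^\top\tilde\xi$,
$$\sigma\sqrt r\,S=|z|^2+\langle z,\varepsilon+\tilde\varepsilon\rangle+\langle\varepsilon,\tilde\varepsilon\rangle.$$
This has mean $r$ and variance at most $4Lr+3r$. For $r\ge16\tau_1^2$, Chebyshev's inequality gives $p:=\mathbb P_1(S\le\tau)\le28L/r$.

We have $\mathbb E_1[XY^\top]=\mathbf I/\sigma$ and $\mathbb E_1X=0$. Hölder's inequality on the event $S\le\tau$, together with Lemma 3, gives
$$\|\mathbb E_1[XY^\top\mathbf 1_{S>\tau}]-\mathbf I/\sigma\|\le\sqrt{5Lp}\lesssim\delta,\qquad|\mathbb E_1[X\mathbf 1_{S>\tau}]|^2\le p\lesssim\delta/\sqrt r.$$
The second bound also holds for $Y$.

**Step 3: The mixture.** By (3) and Step 2,
$$P:=\mathbb P(S>\tau)=\eta+(1-\eta)\bar\Phi(\tau)+O(\delta)\gtrsim1.\tag{13}$$
Substituting Steps 1 and 2 into
$$\mathbf K(\tau)=P^{-1}\mathbb E[XY^\top\mathbf 1_{S>\tau}]-P^{-2}\,\mathbb E[X\mathbf 1_{S>\tau}]\,\mathbb E[Y\mathbf 1_{S>\tau}]^\top$$
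gives $\|\mathbf K(\tau)-k_*\mathbf I\|\lesssim\delta(\eta+r^{-1/2})$. Since $k_*\asymp\eta+r^{-1/2}$, this is the stated bound. For small $c$, it implies $u^\top\mathbf K(\tau)u\ge k_*|u|^2/2$. The last assertion follows from Lemma 4. ∎

## Appendix E: Proofs of the corollaries

**Proof of Corollary 1.** Since $x,\tilde x$ are independent, conditioning on $(X,Y)$ extends (2) and (3) to features of $x$ and $\tilde x$. Put $\mathbf B=\mathbb E[\mathbf fX^\top]$ and $\tilde{\mathbf B}=\mathbb E[\mathbf gY^\top]$. Both are contractions, by isotropy. Summing over the $r$ coordinates gives
$$\operatorname{Tr}\operatorname{Cov}(\mathbf f,\mathbf g\mid S>\tau)=\frac{\varphi(\tau)}{\mathbb P(S>\tau)}\sum_j\lambda_j\langle\mathbf Bp_j,\tilde{\mathbf B}q_j\rangle+O(L\log r).$$
For the competing encoders $(p_j^\top X)_j$ and $(q_j^\top Y)_j$, every inner product in the sum equals $1$. In general, it is at most $(1+|\mathbf Bp_j|^2)/2$. Near-optimality therefore implies
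$$\sum_j\lambda_j(1-|\mathbf Bp_j|^2)\lesssim L\log r.$$
Each summand is nonnegative and $\lambda_j\gtrsim r^{-1/2}$. Hence $\mathbb E|\mathbf f-\mathbf BX|^2=r-\|\mathbf B\|_F^2\lesssim\delta r$. The argument for $\mathbf g$ is the same. ∎

**Proof of Corollary 2.** Let $\mathbf U_\perp$ complete $\mathbf U$ to an orthogonal matrix. Let $\mathbf S_n$ be the filtered sample cross-covariance, and put $\mathbf S=\sigma\mathbf U\mathbf K(\tau)\tilde{\mathbf U}^\top$. By Theorem 3, the $r$-th singular value of $\mathbf S$ is $\asymp\eta+r^{-1/2}$. Whenever $\mathbf S_n$ has rank at least $r$,
$$\|\sin\Theta(\mathbf V,\mathbf U)\|_F=\|\mathbf U_\perp^\top\mathbf S_n\,\mathrm{SVD}_r(\mathbf S_n)^+\|_F,\tag{14}$$
where $+$ denotes the pseudoinverse. This expression is unchanged if $\mathbf S_n$ is rescaled.

*Part (a).* Let $W_i=\mathbf 1_{S_i>\tau}\,(x_i,\tilde x_i,1)\in\mathbb R^D$. Each of $x,\tilde x$ is a linear image, of norm at most $\sqrt2$, of an isotropic log-concave vector in $\mathbb R^{2D}$ (pad with Gaussian coordinates). By Lemma 4, the unit marginals of $W_i$ have bounded $\psi_1$ norm, and $\mathbb P(|W_i|>Cu\sqrt D)\le2e^{-u\sqrt D}$ for $u\ge1$. A union bound with $u=C'(n/D)^{1/4}$ verifies the hypotheses of Lemma 6 with $M=O(1)$.

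The blocks of $n^{-1}\sum W_iW_i^\top$ contain the retained fraction and the filtered first and second moments. Since $P\gtrsim1$, a positive multiple of $\mathbf S_n$ is within $O(\sqrt{D/n})$ of $\mathbf S$ in operator norm, with the stated probability. Now (14), the identity $\mathbf U_\perp^\top\mathbf S=0$ and Weyl's inequality give the bound for $\mathbf V$. The bound for $\tilde{\mathbf V}$ follows by transposition.

*Part (b).* The vectors $\mathbf U_\perp^\top x_i$ are i.i.d. $\mathcal N(0,\gamma^{-1}\mathbf I)$, independent of the scores and the captions. Condition on the latter and apply the law of large numbers. This shows that $\sqrt n\,\mathbf U_\perp^\top\mathbf S_n$ converges in distribution to a matrix with $d-r$ independent centered Gaussian rows, each with covariance $\operatorname{Cov}(\tilde x\mid S>\tau)/(\gamma P)$.

Also, $\mathrm{SVD}_r(\mathbf S_n)^+\to\sigma^{-1}\tilde{\mathbf U}\mathbf K^{-1}\mathbf U^\top$. By (14) and Slutsky's theorem, $n\|\sin\Theta(\mathbf V,\mathbf U)\|_F^2$ converges in distribution to a variable with mean
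$$\frac{(d-r)\tilde v}{\gamma\sigma^2P}\operatorname{Tr}\big(\mathbf K^{-\top}\operatorname{Cov}(Y\mid S>\tau)\,\mathbf K^{-1}\big).$$
We have $\tilde v/(\gamma\sigma^2)=1/(1+\gamma)$. Moreover, $\operatorname{Var}|Y|^2\lesssim r$ and $P\gtrsim1$ give $\operatorname{Tr}\operatorname{Cov}(Y\mid S>\tau)=r+O(\sqrt r)$. By Theorem 3, the trace in the display is $rk_*^{-2}(1+O(\delta))$, with $\delta\lesssim\log r/\sqrt r$. Substituting (13) gives the result. ∎
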